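# FIXED-SIZE SOFTMAX TRANSFORMERS WITHOUT POSITIONS FALL TO CHANCE ON WORST-CASE PROTOTYPE TASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether an in-context learning (ICL) model of fixed size can classify well under every input distribution. Consider a deterministic softmax transformer with standard activations, exact arithmetic, and no positional embedding or causal mask. We prove that, for every number $n$ of examples and every choice of weights, some linearly separable distribution in the plane holds its accuracy to $1/2+O(1/n)$. The constant depends only on the architecture. The distribution depends on $n$ and the weights, and its margin may be tiny. For gradient-, metric- and amortization-based meta-learners built from the same operations and $k$ scalar averages, the bound is $1/2+17k/(2n+2)$, and the resulting requirement $k=\Omega(n)$ is tight. In contrast, a single transformer with $L_1$-normalized attention has error at most $4/(n+1)$ for all $n$ and all separable distributions on the unit disc.

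## 1 INTRODUCTION

An ICL model receives labeled examples and a query, and predicts the label of the query without changing its weights. It is therefore a learning algorithm, and can be compared with the algorithms that typical meta-learners produce. Anonymous (n.d.), called *the source paper* below, makes this comparison. It shows that transformers can perform gradient-based, metric-based and amortization-based algorithms. Its proofs replace softmax by $L_1$-normalization and ignore the order of the examples.

The source paper also distinguishes *explicit* algorithms, which learn a family of tasks under any input distribution, from *implicit* ones, which are sensitive to that distribution. Its transformers, when trained on mixed tasks, turn out to be implicit. The experiments cannot tell whether better training would remove this sensitivity. We therefore ask:

*Does the hypothesis space of an ICL model contain an algorithm that works under every input distribution?*

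We answer this for the nearest-prototype tasks of the source paper, measuring worst-case error at each sample size. These tasks are statistically easy: with two classes in the plane, the maximum-margin rule has error at most $3/(n+1)$. Continuity is no obstacle either. Only the sign of a score matters, and a very small continuous score can have the right sign.

The answer depends on the normalization. This paper makes three contributions, all in exact arithmetic and with no margin assumed on the tasks. Appendix A compares them with earlier work.

- For every fixed softmax architecture without positional information, worst-case accuracy exceeds chance by at most $O(1/n)$. The weights may be unbounded and may be chosen anew for each $n$.
- For typical meta-learners we make the constant explicit. On two-class planar tasks, $\Theta(n)$ scalar averages are necessary and sufficient for a constant advantage over chance, however large the networks that compute and use them.
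- One $L_1$-normalized transformer attains the optimal error $O(1/n)$ on these planar tasks. For the attention used in its proofs, the source paper's inclusion thus improves to an asymptotically maximal gap in worst-case accuracy. For softmax the gap tends to zero.

## 2 PRELIMINARIES: LEARNING UNDER EVERY DISTRIBUTION

Inputs lie in the unit ball of $\mathbb R^d$, and labels lie in $[C]=\{1,\dots,C\}$. A **prototype task** is a distribution $P$ of pairs $(x,y)$ for which there are $\mu_1,\dots,\mu_C\in\mathbb R^d$ such that, almost surely, $y$ is the unique minimizer of $\|x-\mu_c\|$ over $c$. For $C=2$ these are the linearly separable distributions.

A learner $g$ maps a query $a$ and examples $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$ to a label. Its error is
$$\mathrm{err}_n(g,P)=\Pr[g(a,\mathcal D)\ne y],$$
where $(a,y)$ and the $n\ge1$ examples are drawn independently from $P$.

### 2.1 In-Context Learning with Softmax Attention

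A **symmetric program** acts on the examples and on a fixed set of *special* tokens: the query and any number of auxiliary tokens. The *role* of an example is its label, and each special token has a role of its own.

Every token starts with real registers holding its input (zero for auxiliary tokens), the query $a$, the indicators of its role, and a common weight vector. Each of finitely many instructions gives every token $j$ one new register, in one of three ways.

1. **Analytic step.** Apply a function $\varphi$ to earlier registers of $j$. We require $\varphi$ to belong to a finite family of everywhere real-analytic functions whose partial derivatives are polynomials in the arguments and in the members of the family.
2. **Test.** Compute $\mathbf 1[u_j>0]$ for an earlier register $u$.
3. **Attention.** For tuples $\kappa,q$ of earlier registers and an earlier register $v$, compute
$$\frac{\sum_{i\in I}e^{\langle \kappa_i,q_j\rangle}v_i}{\sum_{i\in I}e^{\langle \kappa_i,q_j\rangle}}.\tag{1}$$
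Here $I$ consists of the tokens whose roles lie in a prescribed set. The result is $0$ if $I$ is empty.

The prediction is any function of the test outcomes at the query, such as the index of the largest class score.

Analytic steps include polynomials, $\exp$, $\tanh$, GELU, SiLU, and layer normalization with a positive stabilizer. Tests supply ReLU and token-wise hard routing. Every softmax transformer made of these parts, without positional embedding or causal mask, is a symmetric program.

### 2.2 Typical Meta-Learning

A **pooling program of size $k$** is a symmetric program with $k$ attention instructions, all having zero logits. Each computes one scalar average, which may depend on the query and on earlier averages. The other instructions are not counted.

When their networks, losses and distances are built from analytic steps and tests, typical meta-learners are pooling programs:

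| Meta-learner | Size $k$ |
|---|---|
| Gradient-based, full batch | inner steps × adapted parameters |
| Pair-wise metric-based | $C$ |
| Class-prototype metric-based | $C$ × feature dimension |
| Amortization-based | dimension of the task embedding |

### 2.3 In-Context Learning with $L_1$-Normalized Attention

An **$L_1$-transformer** uses the single-head attention in equation (16) of the source paper, with identity feed-forward maps:
$$Z\mapsto Z+WZ\,\mathsf{norm}_1^{\mathsf{col}}(Z^\top QZ).\tag{2}$$
Each nonzero column of $Z^\top QZ$ is divided by its $L_1$ norm, and zero columns stay zero. The columns of $Z$ are the examples and the query, with one-hot roles. We pad them with a fixed number of zero coordinates. The readout is linear, and there is no positional embedding.

## 3 SOFTMAX ICL AND TYPICAL META-LEARNERS FALL TO CHANCE IN THE WORST CASE

Throughout this section, either $C=2$ and $d\ge2$, or $C\ge3$ and $d\ge3$. We show that **at fixed size, no choice of weights keeps a constant advantage over guessing**.

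**Theorem 3.1.** *For every symmetric program there is $K<\infty$ with the following property. For every $n$ and every choice of weights, some finitely supported prototype task $P$ satisfies*
$$\mathrm{err}_n(g,P)\ \ge\ \Big(1-\frac1C\Big)\Big(1-\frac K{n+1}\Big).\tag{3}$$

**Theorem 3.2.** *For a pooling program of size $k\ge1$, (3) holds with $K=O(kC\log C)$, and with $K=17k$ if $C=2$. Conversely, for $C=d=2$ and each $n$, an amortization-based pooling program of size $4n+1$ has error at most $3/(n+1)$ on every prototype task.*

So two-class accuracy $1/2+\gamma$ on every task requires $k\ge2\gamma(n+1)/17$. For a gradient-based learner, the product of inner steps and adapted parameters must grow linearly with the number of examples.

The task in (3) depends on $n$. The source paper defines an explicit algorithm by convergence for each fixed distribution, and such convergence is possible. A vote among the examples within distance $h_n$ of the query is a pooling program. For two classes it is consistent under every distribution if $h_n\to0$ and $nh_n^d\to\infty$ (Devroye et al., 1996, Theorem 10.1). However, no rate can be guaranteed, even for a fixed task.

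**Theorem 3.3.** *Fix a symmetric program, weights for each $n$, and a sequence $\varepsilon_n\to0$. There is one prototype task $P$ with $\mathrm{err}_n(g,P)\ge\varepsilon_n$ for infinitely many $n$.*

**Proof Sketch** The proofs combine two tools.

1. *Nested tasks.* We place randomly labeled points along the decision boundary at rapidly shrinking scales. Suppose an analytic function of the prompt remains nonzero when all but the few outermost examples are moved onto the query. Then those few examples determine its sign.
2. *Few witnesses.* Freeze the outcomes of the tests, so that all registers become analytic. A register that is not identically zero remains so when all but a bounded number of suitable examples are moved onto the query. For softmax this follows from Hilbert's basis theorem. For averages, a rank argument gives an explicit bound.

Applying these tools test by test shows that the prediction ignores the query's label, unless the query is itself among the outermost points. That event has probability $O(1/n)$. Appendix B gives the full proofs, and Appendix C.1 proves the converse in Theorem 3.2.

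## 4 CHANGING THE NORMALIZATION REMOVES THE OBSTRUCTION

### 4.1 One $L_1$-Transformer Attains the Optimal Rate in the Plane

Put $D=(C-1)(d+1)$.

**Theorem 4.1.** *For $C=d=2$, there is one $L_1$-transformer whose error is at most $4/(n+1)$ for every $n$ and every prototype task.*

**Theorem 4.2.** *For all $d,m\ge1$ and $C\ge2$, there is one $L_1$-transformer whose error is at most $2D/(m+1)$ for every $n\ge m$ and every prototype task.*

The rate in Theorem 4.1 is optimal among all learners. Take two points, and give one of them mass $1/(n+1)$ and a random label. The average error is then at least $1/(2e(n+1))$.

**Proof Sketch** The ratio $\sum_i s_i/\sum_i|s_i|$, when defined, equals one exactly if no $s_i$ is negative. Hence (2) can select an extreme example at any scale. In the plane, eight examples that are extreme as seen from the query suffice to predict. In higher dimensions we select the query's neighbors in lexicographic order and take a vote. Details are in Appendix C.

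### 4.2 The Lower Bound Needs Two Dimensions and the Absence of Positions

**Proposition 4.3.** *(a) For $d=1$, a pooling program of size $2C$ has error at most $2C/(n+1)$ on every prototype task.*

*(b) Suppose the examples also carry indicators of the positions $1,\dots,m$. In every dimension, a fixed program using only averages, analytic steps and tests then has error at most $D/(m+1)$ on every prototype task, for all $n\ge m$.*

Part (b) bears on the source paper's closing question about positional embeddings. The order of independent examples carries no information about the task. Nevertheless, **positions can raise worst-case accuracy from chance to any target below one**, because they let a model of fixed size discard examples.

## 5 CONCLUSION, LIMITATIONS AND DISCUSSION

On long prompts, some sensitivity to the input distribution is unavoidable for fixed-size softmax ICL without positions, and for typical meta-learners. Pre-training cannot remove it, since the bounds hold for all weights. $L_1$-normalized attention does not share this limit, so expressiveness results proved for it need not transfer to softmax.

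The hard tasks may have extremely small margins, and we do not claim that they explain errors on natural data. Our proof gives no explicit value of $K$ for general softmax programs. The lower bounds do not cover causal masks, test-time randomness, hard attention, or normalization without a stabilizer. The constructions rely on exact arithmetic. We leave open whether a single $L_1$-transformer can have worst-case error tending to zero when $d\ge3$.

## REFERENCES

E. Abbe, P. Kamath, E. Malach, C. Sandon, and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*, 2021.

M. Agrawal, C. Saha, R. Saptharishi, and N. Saxena. Jacobian hits circuits. *STOC*, 2012.

N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.

T. Amir, S. Gortler, I. Avni, R. Ravina, and N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.

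Anonymous. Advantages, risks and insights from comparing in-context learning models with typical meta-learners. Manuscript under double-blind review, n.d.

Y. Bai, F. Chen, H. Wang, C. Xiong, and S. Mei. Transformers as statisticians. *NeurIPS*, 2023.

M. Ching, I. Popescu, N. Smith, T. Ma, W. Underwood, and R. Samworth. Efficient and minimax optimal in-context nonparametric regression with transformers. arXiv:2601.15014, 2026.

L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

T. Furuya, M. de Hoop, and G. Peyré. Transformers are universal in-context learners. arXiv:2408.01367, 2024.

A. Gabrielov and A. Khovanskii. Multiplicity of a Noetherian intersection. In *Geometry of Differential Equations*, AMS, 1998.

H. H. Le, J. Lok, A. Nitanda, and Y. S. Tan. Learning decision-stump thresholds in context: Dynamics of softmax attention. arXiv:2610.07074, 2026.

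N. Megiddo. Linear-time algorithms for linear programming in $\mathbb R^3$ and related problems. *SIAM Journal on Computing*, 1983.

T. Nagler. Statistical foundations of prior-data fitted networks. *ICML*, 2023.

V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

E. Wagstaff, F. Fuchs, M. Engelcke, M. Osborne, and I. Posner. Universal approximation of functions on sets. *JMLR*, 2022.

R. Young. Characterizing the representational capacity of neural processes. arXiv:2605.24210, 2026.

## A RELATED WORKS

The closest lower bounds concern pooling. Wagstaff et al. (2022) show that approximating all continuous symmetric functions of $n$ numbers needs latent dimension $n$. Amir et al. (2023) bound the number of moments needed for injectivity. Young (2026) separates neural process architectures and bounds their ability to approximate Gaussian-process posterior means. These results concern reproducing a prescribed map or retaining the whole sample. Theorem 3.2 obtains a linear bound for the much weaker goal of beating chance, by any method, on a class of VC dimension three. It also allows adaptive, query-dependent averages. Abbe et al. (2021) show that sufficiently precise full-batch gradient descent can simulate any sample-based learner on Boolean inputs. Theorem 3.2 limits what deterministic gradient descent with a fixed budget can do on real inputs, even at infinite precision.

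For transformers, the closest work is Nagler (2023). It shows that vanishing bias on rich families requires a form of locality that a fixed one-layer transformer lacks. Theorem 3.1 covers every depth and weights that vary with $n$. It concerns predicted labels rather than probabilities, and reaches chance level on a parametric family. Positive results assume continuity of the target map (Furuya et al., 2024) or regularity of the data (Bai et al., 2023; Ching et al., 2026). Le et al. (2026) study how softmax attention learns one-dimensional thresholds, a setting in which Proposition 4.3(a) shows that our obstruction is absent.

Several ingredients come from elsewhere. The nested tasks resemble the binary-search trees behind Littlestone dimension, which also obstructs private learning (Alon et al., 2019). Our analytic steps are Noetherian functions (Gabrielov & Khovanskii, 1998), and applying Hilbert's basis theorem to their Taylor coefficients is a standard idea. Preserving Jacobian rank under a restriction is a method from identity testing (Agrawal et al., 2012). The upper bounds use classical leave-one-out counting (Vapnik, 1998), and the planar rule is related to the line test of Megiddo (1983).

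## B PROOF OF THE LOWER BOUNDS

All analytic functions below are defined on a whole Euclidean space. A nonzero one therefore vanishes only on a closed set of measure zero. For $A(x_1,\dots,x_n,a,\theta,t)$, with $\theta\in\mathbb R^{d-1}$ and $t\in\mathbb R$, define
$$A^{[p]}(x_1,\dots,x_p,a,\theta)=A(x_1,\dots,x_p,a,\dots,a,\ a,\theta,0).$$

### B.1 Nested Tasks

A *flag* is a pair $(a,\theta)$, describing the line through $a$ with direction $(1,\theta)$. Choose distinct unit vectors $u_1,\dots,u_C$ orthogonal to the first coordinate axis. This is possible by the assumption on $(C,d)$. Gram–Schmidt gives orthogonal matrices $R_\theta$, continuous in $\theta$, with first column parallel to $(1,\theta)$. Let $f_{a,\theta}(x)$ be the index of the nearest of the prototypes $a+R_\theta u_c$, when it is unique.

A *symbol* is a pair in $[C]\times\{\pm1\}$. Let $\omega$ be a word of $N$ symbols $(c_j,\sigma_j)$.

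**Lemma B.1.** *Let $\mathcal A$ be a finite family of analytic functions as above, possibly with different $n$. Let $U$ be a nonempty open set of flags. There are points $\xi_1,\dots,\xi_N$ and decreasing products of open balls $B_j\times\Theta_j$, $0\le j\le N$, with closures in $U$, such that the objects of index $j$ depend only on the first $j$ symbols, and:*

1. *$\xi_j\in B_{j-1}$, and $f_{a,\theta}(\xi_j)=c_j$ for all $(a,\theta)\in B_j\times\Theta_j$.*
2. *For every $a\in B_j$, we have $\xi_j-a=t(1,\theta)$ with $\operatorname{sgn}t=\sigma_j$ and $\theta\in\Theta_{j-1}$.*
3. *Suppose $A\in\mathcal A$, $A^{[p]}\not\equiv0$, and $i_1<\dots<i_p=j$, where $i_0=0$. Then*
$$A(\xi_{i_1},\dots,\xi_{i_p},x_{p+1},\dots,x_n,a,\theta,t)$$
*has the same nonzero sign for all $x_{p+1},\dots,x_n,a\in B_j$, $\theta\in\Theta_j$ and $|t|\le\operatorname{diam}B_j$.*

*Proof.* We maintain the following invariant. In any nonzero $A^{[p]}$, replacing the first $l\le p$ arguments by an increasing subsequence of the chosen points leaves a nonzero function. Each new point need only avoid a null set to preserve this.

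For $j=0$, take small balls around a flag of $U$ at which none of the nonzero functions $A^{[0]}$ vanishes.

For $j\ge1$, let $(a^\circ,\theta^\circ)$ be the center of $B_{j-1}\times\Theta_{j-1}$, and consider
$$\xi=a^\circ+\sigma_j\delta\,(1,\theta^\circ)+\eta R_{\theta^\circ}u_{c_j}.$$
Its squared distance to prototype $c$ is $\|\xi-a^\circ\|^2+1-2\eta\langle u_{c_j},u_c\rangle$. For $0<\eta\ll\delta\ll1$, it thus satisfies properties 1 and 2 at the flag $(a^\circ,\theta^\circ)$. These conditions are open in the point and the flag. We can therefore choose $\xi_j$ near $\xi$, preserving the invariant, so that they hold for all flags near $(a^\circ,\theta^\circ)$.

Among those flags, choose one at which none of the finitely many nonzero functions $A^{[p]}(\xi_{i_1},\dots,\xi_{i_p},\cdot,\cdot)$ with $i_p=j$ vanishes. Small enough balls around it satisfy property 3 by continuity. ∎

Take $U$ with its points $a$ inside the unit ball. The uniform distribution $P_\omega$ on the pairs $(\xi_j,c_j)$ is then a prototype task, realized by every flag of $B_N\times\Theta_N$.

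### B.2 Reduction to Settling the Tests

Fix $n$ and the weights. A *table* assigns a bit to each pair of a test and a token. Given the labels and a table, replace every test by its bit. All registers of this *frozen* program are analytic in $(x,a)=(x_1,\dots,x_n,a)$.

For a given test, let $H_j(x,a)$ be the frozen value of the tested register at token $j$. It depends only on the table entries of earlier tests. If $j$ is an example and $H_j\not\equiv0$, factor out the largest possible power of $t$:
$$H_j\big|_{x_j=a+t(1,\theta)}=t^eA_j,\qquad A_j\text{ analytic},\quad A_j|_{t=0}\not\equiv0.\tag{4}$$
Let $\mathcal A$ contain all the $H_j$ and $A_j$, for all tests, labels and tables. Apply Lemma B.1 with $N\ge2(n+1)^3$.

Draw $\omega$ uniformly, and then draw a prompt from $P_\omega$. Its $n+1$ indices are distinct except with probability at most $1/(4(n+1))$. Condition on distinctness, and order the examples by their indices $i_1<\dots<i_n$. The number $r$ of examples preceding the query is uniform on $\{0,\dots,n\}$.

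Read the $n+1$ sampled symbols in order of index, followed by further independent uniform symbols. Cut this sequence into consecutive *blocks*, each ending as soon as it contains all $2C$ symbols. The mean length of a block is
$$\ell_C=2C\Big(1+\frac12+\dots+\frac1{2C}\Big).$$
Let $L$ be the total length of the first $b$ blocks, where $b$ will be chosen later. Since $L$ is independent of $r$,
$$\Pr[r<L]\le b\ell_C/(n+1).\tag{5}$$
The event $r\ge L$ depends only on $r$ and the first $r$ symbols. In particular, it does not involve the query's label.

Fix the indices and all of $\omega$ except that label, and suppose $r\ge L$. The $C$ equally likely values of the label give $C$ *companion* prompts. They have the same example labels and the same first $r$ examples.

The *kind* of example $j$ is its label together with the sign of the first coordinate of $x_j-a$. By properties 1 and 2, the kind of $j\le r$ is its symbol. For $j>r$, the sign is opposite to the sign in the query's symbol. Thus all companions have the same kinds. The same properties show that, for $p\le r$ and $j>p$,
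$$x_j,a\in B_{i_p},\qquad x_j=a+t(1,\theta)\ \text{ with }\ \theta\in\Theta_{i_p},\ \ 0<|t|\le\operatorname{diam}B_{i_p}.\tag{6}$$
These balls are also common to all companions.

Call a test *settled at $p\le r$* if its outcome at each token is the same in all companions, and its outcome at an example $j>p$ depends only on the kind of $j$. It then remains settled at every larger $p\le r$.

Suppose all earlier tests are settled at $p$, and use their outcomes as the table. The frozen program up to the next test is symmetric under permutations of examples beyond $p$ that have the same kind. That test obeys two rules.

**(R1)** If $H_j\equiv0$ or $H_j^{[p]}\not\equiv0$, its outcome at $j$ is the same in all companions. This follows from property 3 and (6).

**(R2)** Let $j>p$ be an example with $H_j\equiv0$ or $A_j^{[p]}\not\equiv0$. Then the outcome is the same at all examples beyond $p$ of the kind of $j$, in all companions. Indeed, swap such an example with $j$ and apply (4). Property 3 and (6) fix the sign of $A_j$, and the kind fixes the sign of $t$.

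Suppose $b$ blocks always suffice to settle every test. Then all companions receive the same prediction, which is wrong for $C-1$ of them. By (5), the average error over $\omega$ satisfies (3) with
$$K=b\ell_C+\tfrac14.\tag{7}$$
Some word attains at least this average. It remains to bound $b$.

### B.3 Softmax Attention

**Lemma B.2.** *There is $M$, depending only on the program, such that the following holds for all $n$, weights, labels, tables and tests. If $H_j\not\equiv0$, there is a set $J$ of at most $M$ examples other than $j$ such that setting $x_i=a$ for all $i\notin J$ leaves nonzero*

- *the function $A_j|_{t=0}$, if $j$ is an example;*
- *the function $H_j$, if $j$ is special.*

*Proof.* There are finitely many choices of the test and the role of $j$, so fix them. Suppose $j$ is an example. The special case is identical, with $t$ omitted.

The *type* of an example other than $j$ is its label together with its row of the table. Give $j$ and each special token a type of its own. The set of possible types is finite and independent of $n$. Let $N_\tau$ count the tokens of type $\tau$.

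Put $x_j=a+t(1,\theta)$ and $x_i=a+v_i$ for $i\neq j$. Expand $H_j$ at the *base point* $t=0$, $v=0$, where tokens of equal type have equal registers. A *shape* $\lambda$ is a finite list of pairs, each consisting of a type of the other examples and a nonzero multi-index. It describes a monomial $\prod_i v_i^{\alpha_i}$. Write $\lambda_\tau$ for its number of entries of type $\tau$. The shape occurs among the monomials exactly when $\lambda_\tau\le N_\tau$ for all $\tau$.

Let $\mathcal R$ be the real polynomial ring with one variable for each of these finitely many quantities:

- the coordinates of $\theta$ and the counts $N_\tau$;
- for each type, the base values of all registers and of all members of the family at each analytic step;
- for each attention step, the base value of $e^{\langle\kappa,q\rangle}$ for each pair of types, and of the reciprocal denominator for each type.

We take the reciprocal to be zero if $I$ is empty. Values for absent types are arbitrary.

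We claim that the coefficient of $t^e$ times a monomial of shape $\lambda$ is the value of a polynomial $\gamma_{e,\lambda}\in\mathcal R$ depending only on $e$ and $\lambda$. Set to zero the $v_i$ that do not appear in the monomial. Run the frozen program on formal power series, representing the unmoved tokens of type $\tau$ by one token of multiplicity $N_\tau-\lambda_\tau$. Frozen tests are constants. At an analytic step, all higher derivatives of $\varphi$ are polynomials in the listed quantities. At an attention step, expand the exponentials and the reciprocal about their base values. Every coefficient stays in $\mathcal R$, which proves the claim.

Introduce new variables $X_0$ and $X_\tau$, and consider the ideal generated by all elements
$$\gamma_{e,\lambda}\,X_0^e\prod_\tau X_\tau^{\lambda_\tau}.$$
By Hilbert's basis theorem, finitely many of them generate it. Let $M$ bound the lengths of their shapes. Comparing coefficients in the $X$ variables writes each $\gamma_{e,\lambda}$ as an $\mathcal R$-linear combination of polynomials $\gamma_{e',\lambda'}$ with
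$$e'\le e,\qquad \lambda'_\tau\le\lambda_\tau\ \text{ for all }\tau,\qquad \textstyle\sum_\tau\lambda'_\tau\le M.$$

Now take $e$ from (4). For some $(a,\theta)$ and some occurring shape $\lambda$, the value of $\gamma_{e,\lambda}$ is nonzero. Hence one of the above $\gamma_{e',\lambda'}$ is nonzero there. The shape $\lambda'$ also occurs, so (4) forces $e'=e$. The examples in a monomial of shape $\lambda'$ form the set $J$. ∎

*Proof of Theorem 3.1.* Suppose the earlier tests are settled at a block boundary $p$, starting with $p=0$. Let $p'$ lie $M$ blocks later, and let $p''$ lie another $M$ blocks later. Tokens with $H_j\equiv0$ satisfy the rules already.

For an example $j>p'$, take $J$ from Lemma B.2. The interval $(p,p']$ contains at least $M$ examples of every kind. By symmetry, we can move the members of $J$ beyond $p$ into that interval. Thus $A_j^{[p']}\not\equiv0$, and (R2) applies at $p'$.

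If $j$ is special or $j\le p'$, move the members of $J$ beyond $p'$ into $(p',p'']$. This gives $H_j^{[p'']}\not\equiv0$, so (R1) applies at $p''$.

The test is now settled at $p''$. A program with $T$ tests therefore satisfies (7) with $b=2MT$. ∎

### B.4 Typical Meta-Learners

Let $s=(s_1,\dots,s_l)$ be the averages computed so far by a frozen pooling program. Each register of example $i$ is an analytic function of $(x_i,a,s)$, and each register of a special token is an analytic function of $(a,s)$. Hence
$$s_h=\psi_{h,0}(a,s_{<h})+\sum_{i=1}^n\psi_{h,i}(x_i,a,s_{<h}).$$

The *columns* of example $i$ are the $d$ vectors $(\partial\psi_{h,i}/\partial x_{i,\nu})_{h\le l}$. The derivatives are taken with $s$ fixed and are then evaluated at $s(x,a)$. By the chain rule, these columns differ from the vectors $\partial s/\partial x_{i,\nu}$ by a common unit triangular matrix. Ranks are therefore the same for both.

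Let $V_p=\{(x,a):x_i=a\text{ for }i>p\}$. A set $G\subseteq[p]$ *spans at $p$* if the maximal rank of its columns on $V_p$ equals the maximal rank of the columns of $G\cup\{p+1,\dots,n\}$ on the whole space. Spanning persists when $p$ increases, whether or not the newly passed examples are added to $G$.

**Lemma B.3.** *Suppose $G$ spans at $p$, and put $\Psi(x,a)=\big((x_i)_{i\in[p]\setminus G},\,a,\,s(x,a)\big)$. If $F$ is analytic and $F\circ\Psi$ vanishes on $V_p$, then it vanishes everywhere.*

*Proof.* By spanning, at some point of $V_p$ the restriction $\Psi|_{V_p}$ attains the maximal rank of $\Psi$. By the constant rank theorem, $\Psi$ maps a neighborhood of this point into a manifold of that dimension, and $\Psi|_{V_p}$ covers a neighborhood of the image point in that manifold. So $F\circ\Psi$ vanishes on an open set, and hence everywhere. ∎

*Proof of the lower bound in Theorem 3.2.* We go through the program, maintaining a block boundary $p$ at which all tests so far are settled, and two disjoint sets $G,G'$ that both span at $p$. Initially $p=0$ and both sets are empty.

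**A test uses no blocks.** If $j$ is special or $j\le p$, one of $G,G'$ omits $j$. Lemma B.3 then gives the hypothesis of (R1).

For an example $j>p$, write $H_j=F(x_j,a,s(x,a))$. Let $F_e(a,\theta,s)$ be the coefficient of $t^e$ in $F(a+t(1,\theta),a,s)$. If all the functions $F_e(a,\theta,s(x,a))$ vanish identically, then $H_j\equiv0$. Otherwise take the least $e$ for which one does not. By Lemma B.3, applied for a suitable fixed $\theta$, this function is nonzero on $V_p$, where in particular $x_j=a$. So $e$ is the exponent in (4), and the restriction to $V_p$ is $A_j^{[p]}$. Thus (R2) applies.

**An average uses at most two blocks.** The new average adds one row to the columns. Let $\rho$ be the old maximal rank for $G$. If the maximal rank for $G\cup\{p+1,\dots,n\}$ is still $\rho$, then $G$ still spans.

Otherwise that rank is $\rho+1$. Choose $\rho$ generically independent columns of $G$. They extend to a nonzero minor of order $\rho+1$, using one more column from some $i\in G\cup\{p+1,\dots,n\}$. If $i>p$, symmetry lets us take $i$ in the next block. Advance $p$ to the end of that block and add $i$ to $G$.

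The minor is an analytic function of $(x_i)_{i\in G}$, $a$ and the *old* averages. The set $G'$ is disjoint from $G$ and spans for the old averages. By Lemma B.3, the minor is nonzero somewhere on $V_p$. So $G$ spans for the new averages, as well as the old. Repeat with $G$ and $G'$ exchanged.

Thus $b=2k$ suffices, and (7) gives $K=2k\ell_C+\frac14$. Since $\ell_2=25/3$, this is at most $17k$ for $C=2$. ∎

### B.5 A Single Hard Task

*Proof of Theorem 3.3.* We can put the functions for finitely many sample sizes and weight vectors into one family $\mathcal A$. Then (3) holds for all of them at once, on average over $\omega$.

We construct finite labeled sets $S_h$, masses $\pi_h$, increasing sample sizes $n_h$, and open sets $U_h$ of flags that label $S_1,\dots,S_{h-1}$ correctly. Start with $\pi_1=1$ and with $U_1$ as in Section B.1. Let $P_h$ be proportional to $\sum_{l\le h}\pi_l\,\mathrm{Unif}(S_l)$.

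At stage $h$, represent each point of $S_1,\dots,S_{h-1}$ by an auxiliary token that is treated as an example with that point's label. Supply its position and the logarithm of its multiplicity as weights, and add this logarithm to the logit whenever the token is attended to. The resulting program simulates the original one whenever all these points occur in the sample. Its constant $K_h$ does not depend on the multiplicities.

Choose $n_h$ so large that $\varepsilon_{n_h}\le\pi_h/32$ and that, with probability at least $1/2$, a sample of size $n_h$ from $P_h$ contains every earlier point and at least $2K_h$ draws from $S_h$. This probability does not depend on the choice of $S_h$.

Apply Lemma B.1 inside $U_h$, for all the finitely many multiplicity vectors, and let $S_h$ be its labeled points. The query comes from $S_h$ with probability at least $\pi_h/2$. Given both events, (3) bounds the average error below by $1/4$. So some word gives $\mathrm{err}_{n_h}(g,P_h)\ge\pi_h/16$. Fix this word, and put
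$$U_{h+1}=B_N\times\Theta_N,\qquad \pi_{h+1}=\min\Big\{\frac{\pi_h}2,\ \frac1{4(n_h+1)}\Big\}.$$

Let $P$ be proportional to $\sum_h\pi_h\,\mathrm{Unif}(S_h)$. Each $U_{h+1}$ has compact closure in $U_h$, so one flag lies in all of them, and $P$ is a prototype task. With probability at least $1/2$, all $n_h+1$ draws come from the first $h$ sets, and conditionally they have law $P_h$. Hence $\mathrm{err}_{n_h}(g,P)\ge\pi_h/32\ge\varepsilon_{n_h}$. ∎

## C PROOF OF THE UPPER BOUNDS

We use two standard facts. First, suppose a symmetric rule misclassifies at most $E$ points of every realizable sample of size $n+1$, when each is predicted from the others. Then its error is at most $E/(n+1)$, by exchangeability. Second, by the Tarski–Seidenberg theorem, a finite-valued rule that is first-order definable over the real field is determined by the signs of finitely many polynomials. We call such a rule *semialgebraic*.

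### C.1 The Maximum-Margin Rule

This rule finds the vector $w=(w_1,\dots,w_C)$ of least norm satisfying
$$\langle w_{y_i}-w_c,(x_i,1)\rangle\ge1\qquad\text{for all }i\text{ and }c\ne y_i.$$
It predicts the first maximizer of $\langle w_c,(a,1)\rangle$. The constraints are feasible for samples from a prototype task. For each sample size the rule is semialgebraic.

The optimum is a nonnegative combination of active constraint vectors. These lie in the $D$-dimensional subspace $\sum_cw_c=0$, so at most $D$ of them suffice by Carathéodory's theorem. Deleting any other example leaves the optimum unchanged. The rule therefore makes **at most $D$ leave-one-out errors**.

*Proof of the converse in Theorem 3.2.* Identify $x$ with a complex number. Average the real and imaginary parts of $\mathbf 1[y=c]\,x^h$ for $c=1,2$ and $1\le h\le n$, and also average $\mathbf 1[y=1]$. By Newton's identities, these $4n+1$ numbers determine the labeled sample up to order. The maximum-margin prediction is a semialgebraic function of them and of $a$, so analytic steps and tests compute it. Here $D=3$. ∎

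*Proof of Proposition 4.3.* (a) With $2C$ averages, check whether some class has examples weakly on both sides of $a$, and predict that class. Classes are intervals, so only the leftmost or rightmost point of a class can be a leave-one-out error.

(b) Average each coordinate and label indicator multiplied by each position indicator. This gives the first $m$ examples up to the factor $1/n$, which is itself the average of a position indicator. Their maximum-margin prediction is semialgebraic in these averages and $a$. ∎

### C.2 The Function of One $L_1$ Layer

Call each row of $Z$ a register. A layer (2) can write into an unused row the values
$$o_j=\frac{\sum_i s_{ij}v_i}{\sum_i|s_{ij}|},\qquad 0/0=0,$$
where $s_{ij}$ is bilinear in the registers of $i$ and $j$, and $v$ is a linear combination of registers. Let $\chi$ be the query indicator. The constant $1$ is the sum of the role indicators. Since $|o_j|\le\max_i|v_i|$, each register has a bound independent of $n$.

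The following operations take finitely many layers, with weights independent of $n$.

**Broadcast.** For a $0/1$ register $b$, the score $s_{ij}=b_i$ gives every token the mean of $v$ over the marked tokens. With $v=1$, it reports whether any token is marked.

**Sign.** The score $\chi_iu_j$ with $v=1$ gives $\operatorname{sgn}u_j$.

**Division.** The score $\chi_j$ with $v=1-\chi$ gives $\alpha_j=n\chi_j/(n+1)$. The score $1-\chi_j$ with $v=\chi$ gives $\beta_j=(1-\chi_j)/(n+1)$. If $0\le u_j\le u'_j$, the score $\alpha_iu_j+\beta_i(u'_j-u_j)$ with $v=\chi$ then gives $u_j/u'_j$.

**Product.** For $|u|\le1$, three such divisions give
$$\Big(\frac1{2+u}+\frac1{2-u}\Big)^{-1}=1-\frac{u^2}4.$$
Rescaling and polarization give all products of registers. Together with signs, they give every semialgebraic rule on a token's registers.

**Selection.** Let $b$ mark some examples. With $s_{ij}=b_i(u_i-u_j)+\chi_i$ and $v=1$, we have $o_j=1$ exactly when $u_j\le u_i$ for all marked $i$. So we can restrict the mark to the minimizers of $u$. Repeating this with the input coordinates as keys leaves only copies of one example, which we broadcast.

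### C.3 The Planar Rule

*Proof of Theorem 4.1.* Write the labels as $\pm1$, and put $z_i=y_i(x_i-a)$. If some $z_i=0$, output $y_i$, which is correct.

Otherwise, in each closed quadrant containing some $z_i$, select an example in each of the two extreme directions, preferring the shortest $z_i$. Suitable keys are $\pm|z_{i,1}|/\|z_i\|_1$, followed by $\|z_i\|_1$. The selected set $S$ has at most eight examples, and its vectors generate the same convex cone as all the $z_i$. There are two cases.

1. **The vectors lie in no open halfplane bounded by a line through $0$.** Then no affine function that strictly separates $S$ vanishes at $a$. These functions form a convex set, so they all have the same sign at $a$. Output that sign. It is correct, because the true separator is one of them.
2. **The vectors lie in such a halfplane.** Output the label of a shortest $z_i$ on the clockwise boundary ray of the cone. This ray is extreme in a quadrant containing it, so such an example belongs to $S$.

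With fixed tie-breaking, the output is semialgebraic in $S$ and $a$. By Section C.2, one $L_1$-transformer computes it for all $n$.

Now fix $n+1$ strictly separable points. Call a line *critical* if it weakly separates the two classes and contains a point of each. There are at most two critical lines. Indeed, the differences between positive and negative points generate a pointed cone, and a critical line is parallel to one of its at most two boundary rays. Two critical lines cannot be parallel, since each open side of one contains points of only one class.

Suppose a leave-one-out prediction is wrong. We are then in case 2, and the selected $x_i$ has the label opposite to that of $a$. Since $z_i$ is on the boundary of the cone, the line through $a$ and $x_i$ is critical. The vectors of all examples on this line lie on the same ray, so $x_i$ is a nearest example to $a$ on the line.

By strict separability, the labels change exactly once along this line. Hence $a$ is one of the two points adjacent to the change. It also occurs only once in the sample, as no $z_i$ is zero. There are therefore at most four leave-one-out errors. ∎

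### C.4 All Dimensions

*Proof of Theorem 4.2.* If $a$ equals an example, copy its label. Otherwise, arrange the distinct inputs of the prompt, including $a$, in cyclic lexicographic order. Select the $m$ predecessors and the $m$ successors of $a$ among the examples, wrapping around if necessary. To find a successor, mark the examples after the current point, or all examples if there are none, and select the least. Predecessors are found symmetrically.

For each $l=0,\dots,m$, apply the maximum-margin rule to the first $l$ predecessors and the first $m-l$ successors. Output a plurality of these $m+1$ votes. By Section C.2, one $L_1$-transformer does this for all $n$.

Let $X$ be the set of distinct points in a sample of size $n+1$. If $|X|\le m+1$, every vote uses all of $X\setminus\{a\}$, so there are at most $D$ leave-one-out errors.

Otherwise, consider the $|X|$ cyclic windows of $m+1$ consecutive points. Each vote predicts one point of a window from the rest of that window, so at most $D|X|$ votes are wrong in total. A wrong plurality requires at least $(m+1)/2$ wrong votes, and repeated points are never misclassified. So there are at most $2D(n+1)/(m+1)$ leave-one-out errors.

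For $n\ge m$, both cases give error at most $2D/(m+1)$. ∎
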